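# Heavy-tailed initialization makes an over-parametrized deep neural network learned by gradient descent as good as the best linear estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many rates of convergence for over-parametrized deep neural network estimates rest on representation guessing: the topology and the random initial weights are tailored to the regression function. We show that a single guess suffices. We train a wide fully connected network by gradient descent without a regularization term and stop by splitting the sample. Its input weights are drawn independently from a fixed heavy-tailed distribution.

For every bounded regression function, and every design density bounded away from zero and infinity, the expected $L_2$ error is of order at most $n^\epsilon(R_n+1/n)$. Here $R_n$ is the error of the best linear estimate that knows the regression function up to the location and scale of each covariate. For arbitrary bounded designs the same network attains nearly optimal rates in interaction models and under anisotropic or mixed smoothness.

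We also determine the rate for lighter tails. If the tails behave like $\exp(-(\log w)^\gamma)$ with $\gamma>1$, an interaction model of order $d^*$ in $d$ variables is learned as if its dimension were $d^{1-1/\gamma}(d^*)^{1/\gamma}$. Normal weights of any variance lead to the full curse of dimensionality.

*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* gradient descent, heavy tails, hyperbolic cross, interaction models, linear estimates, neural networks, over-parametrization, rate of convergence.

## 1 Introduction

### 1.1 Deep learning

Part of the appeal of deep learning is that one architecture and one training method serve very different problems. Least squares estimates based on deep networks can indeed exploit many kinds of structure (cf. Bauer and Kohler (2019), Schmidt-Hieber (2020), Kohler and Langer (2021)), but no efficient way of computing them is known.

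Drews and Kohler (2023) analyzed an over-parametrized network trained by gradient descent without a regularization term. They point out that it works by *representation guessing*: useful inner weights are already present after the initialization, and training only has to combine them. Their guess uses knowledge of the problem. The scale of the initial weights is a power of the sample size, and for an interaction model there is a separate network for each group of $d^*$ covariates.

This leaves open whether the guess has to be informed. Is there one initialization of an ordinary fully connected network that does as well as any guess made for the problem at hand? We show that there is, and we identify the property of the initial distribution that is responsible.

### 1.2 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_{2n},Y_{2n})$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. The sample size is written as $2n$ because the sample will be split. An estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is judged by its $L_2$ error
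$$\|m_n-m\|_X^2=\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$
We regard $m$ as a Borel function on all of $\mathbb R^d$. Any version of it may be used below.

**Definition 1.** Let $p>0$ and $k=\lceil p\rceil-1$. A function is *$(p,C)$-smooth* if each of its partial derivatives of order $k$ exists and is Hölder continuous with exponent $p-k$ and constant $C$. The *interaction model* $\mathcal I(p,d^*,C)$ consists of the functions
$$m(x)=\sum_{I\subseteq\{1,\dots,d\}:\,|I|=d^*}m_I(x_I),\qquad x_I=(x^{(j)})_{j\in I},$$
in which every $m_I$ is $(p,C)$-smooth and bounded by $C$ in absolute value.

The minimax rate is $n^{-2p/(2p+d)}$ for $(p,C)$-smooth functions and $n^{-2p/(2p+d^*)}$ in the interaction model (Stone (1982, 1994)).

An estimate is *linear* if it has the form $\sum_{i=1}^{2n}\ell_i(x)Y_i$, where the $\ell_i$ may depend on $X_1,\dots,X_{2n}$ and on randomness independent of the data. For fixed tuning parameters, kernel, nearest neighbor, spline and series estimates are linear, and so is kernel ridge regression. The same holds for representation guessing in its pure form: draw the inner weights of any network from any distribution, freeze them, and fit the outer weights by gradient descent from zero.

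### 1.3 Main results

We use a fully connected network of arbitrary fixed depth and train all its weights. The weights of the input layer are drawn from a heavy-tailed distribution $\mu$ that does not depend on $n$, $d$ or $m$.

Theorem 1 compares this estimate with an oracle. The oracle is told the regression function, except for a shift and a scale factor between $1/2$ and $1$ in each covariate, and it uses the best linear estimate for this information. For suitable $\mu$ the network loses at most a factor $n^\epsilon$ against the oracle. No smoothness or structure is assumed. Student's $t$ distribution with at least $4+11/\epsilon$ degrees of freedom is suitable, and then width and running time can be chosen polynomial in $n$.

Theorem 2 gives the rate $n^{-2s/(2s+1)+\epsilon}$ for functions of mixed smoothness $s$ and arbitrary bounded designs. In particular, the rate $n^{-2p/(2p+d^*)+\epsilon}$ holds in all interaction models, although neither $p$ nor $d^*$ enters the estimate.

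Theorems 3 and 4 show that the tails of $\mu$ are the cause. Theorem 3 determines the exact exponent in interaction models for a large family of distributions having all moments. It yields a necessary and sufficient condition for Theorem 1 within this family. Theorem 4 shows that with normal weights the network cannot even exploit that $m$ depends on one coordinate only.

The idea is as follows. In $t$ steps, gradient descent makes use of those input weight vectors whose density is at least about $1/t$, and they act as frequencies. For independent weights with polynomial tails these vectors form a hyperbolic cross $\{\omega:\prod_j(1+|\omega_j|)\le N\}$. We prove that the deeper layers essentially neither enlarge nor reduce this set, and that no linear oracle can do substantially better than a hyperbolic cross.

### 1.4 Discussion of related results

Kohler and Krzyżak (2022) derived rates close to $n^{-1/(1+d)}$, and close to $n^{-1/(1+d^*)}$ in interaction models, for over-parametrized networks with a penalty. Drews and Kohler (2023) removed the penalty. Kohler (2025) obtained the rate $n^{-2p/(2p+d)+\epsilon}$ for all $p\ge1/2$. Kohler, Molinero Römer and Krzyżak (2026) treat randomly pruned fully connected networks and designs close to a manifold, and they lose only logarithmic factors. In these theorems the network and its initialization are chosen for the model, and interaction models require a special topology.

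We work in the lazy regime, where the inner weights hardly move (cf. Daniely (2017), Jacot, Gabriel and Hongler (2018), Chizat, Oyallon and Bach (2019)). Lemma 1 is a standard argument of this kind. Zhou et al. (2026) obtain optimal rates for wide deep networks under source conditions relative to the limiting kernel. Our treatment of early stopping uses the spectral calculus of Yao, Rosasco and Caponnetto (2007). The first step of Lemma 3 is a Fourier representation in the tradition of Irie and Miyake (1988) and Barron (1993).

Hyperbolic crosses are the classical tool for mixed smoothness, and Temlyakov showed that they approximate all anisotropic smoothness classes nearly optimally at the same time (cf. Dũng, Temlyakov and Ullrich (2018)). Lemma 4 belongs to this theory. Lemma 6 is a universality statement of this type for arbitrary bounded functions. Its averaging over shifts follows the classical idea of Hunt and Stein. Lin (2000) used tensor product spaces in interaction models. Least squares networks under mixed or anisotropic smoothness were studied by Suzuki (2019) and Yang and Fan (2026).

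The connection between product Cauchy frequencies and mixed Sobolev spaces is known for random Fourier features (cf. Potts and Weidensager (2024), Liao, Needell and Schaeffer (2025)). Heavy-tailed priors are known to make Bayesian neural networks adaptive (cf. Castillo and Egels (2025), Agapiou, Castillo and Egels (2026)), but those results concern posterior distributions. That rotation invariance obstructs the use of coordinate structure was shown in other settings by Ng (2004) and Ghorbani et al. (2021). Theorem 4 adapts this idea.

### 1.5 Notation

We set $Q=[-1,1]^d$ and $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. For functions we put
$$\|f\|_n^2=\frac1n\sum_{i=1}^nf(X_i)^2,\qquad\|f\|_*^2=\int_{\mathbb R^d}|f(x)|^2(1+\|x\|^2)^{-d}\,dx .$$
The *spectrum* of $f$ is the support of its distributional Fourier transform. A real function with compact spectrum is called *band-limited* and is identified with its smooth version. We write
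$$H(N)=\Big\{\omega\in\mathbb R^d:\prod_{j=1}^d(1+|\omega_j|)\le N\Big\}.$$

Throughout, $n\ge2$ and $C\ge1$. The letter $c$ stands for positive constants that may change from line to line. They may depend on $d$, the depth, $\mu$, the sequence $(\mathcal T_n)$ below, and fixed parameters such as $C,p,s,\epsilon,\eta$. They do not depend on $n$, on the width, or in any other way on the distribution of $(X,Y)$. Expectations include the initialization.

### 1.6 Outline

Section 2 introduces the estimate, Section 3 states the theorems, and Section 4 proves them. Two technical lemmas are proved in the appendix.

## 2 Definition of the estimate

Let $\sigma(z)=1/(1+e^{-z})$ act componentwise. The network has $L\ge1$ hidden layers with $K=K_n$ neurons each:
$$h^{(0)}(x)=x,\qquad h^{(l)}(x)=\sigma\big(W^{(l)}h^{(l-1)}(x)+b^{(l)}\big),\qquad f_{\mathbf w}(x)=\langle a,h^{(L)}(x)\rangle .\tag{1}$$
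The vector $\mathbf w$ collects $a$ and all $W^{(l)},b^{(l)}$. The components of the starting vector $\mathbf w^{(0)}$ are independent and chosen as follows.

- The entries of $W^{(1)}$ have distribution $\mu$, and those of $b^{(1)}$ are standard Cauchy.
- For $l\ge2$ the entries of $W^{(l)}$ are $N(0,1/K)$, and $b^{(l)}=0$.
- The outer weights are $a=0$.

We assume that $\mu$ has a density $g$ with
$$c^{-1}\le g(w)\cdot\exp\big(\psi(\log(1+|w|))\big)\le c\qquad(w\in\mathbb R),\tag{2}$$
where $\psi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, $\psi(0)=0$, and $(\log\psi(u))/u\to0$ as $u\to\infty$. Student's $t$ distribution with $\alpha$ degrees of freedom corresponds to $\psi(u)=(\alpha+1)u$.

**Definition 2.** The distribution $\mu$ has *moderately heavy tails* if $\psi(u)/u\to\infty$ as $u\to\infty$. It has *almost polynomial tails* if in addition $\psi(2u)/\psi(u)\to2$.

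For example, $\psi(u)=u^\gamma$ with $\gamma>1$ gives moderately heavy tails, and $\psi(u)=u\log(1+u)$ gives almost polynomial tails.

All weights are trained on the first half of the sample by
$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\frac1{2K}(\nabla_{\mathbf w}F_n)(\mathbf w^{(t)}),\qquad F_n(\mathbf w)=\frac1n\sum_{i=1}^n|f_{\mathbf w}(X_i)-Y_i|^2 .\tag{3}$$
Put $\beta_n=\log n$ and $m_{n,t}=T_{\beta_n}f_{\mathbf w^{(t)}}$. The estimate is $m_n=m_{n,\hat t}$, where $\hat t$ minimizes $\sum_{i=n+1}^{2n}|m_{n,t}(X_i)-Y_i|^2$ over a finite set $\mathcal T_n\subset\mathbb N$. We require
$$|\mathcal T_n|=n^{o(1)},\qquad K_n\ge(n\cdot\max\mathcal T_n)^6,\tag{4}$$
and that
$$\mathcal T_n\text{ contains all powers of two up to }2n^4e^{\psi(\log n)}.\tag{5}$$
These conditions are compatible, since $\psi(\log n)=n^{o(1)}$. There is no upper bound on the width.

## 3 Main results

Our standing assumption is
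$$X\in Q\ \text{a.s.},\qquad\|m\|_\infty\le C,\qquad\mathbf{Var}\{Y|X\}\le C\ \text{a.s.}\tag{6}$$

### 3.1 Comparison with the best linear estimate

Let $\mathcal O(m)$ be the set of all functions $x\mapsto m(Ax+b)$, where $b\in\mathbb R^d$ and $A$ is diagonal with entries in $[1/2,1]$. Define
$$R_n(m)=\inf_{\hat m\text{ linear}}\ \sup_{f\in\mathcal O(m)}\mathbf E_f\|\hat m-f\|_X^2 .$$
Under $\mathbf E_f$ we have $Y_i=f(X_i)+\xi_i$, with standard normal $\xi_i$ that are independent of each other and of the design. The competing linear estimates may depend on $m$ and on $\mathbf P_X$.

**Theorem 1.** *Let $\epsilon>0$. Assume that $\mu$ has almost polynomial tails, or that it is Student's $t$ distribution with $\alpha\ge4+11/\epsilon$ degrees of freedom. Assume (6), and let $X$ have a density on $Q$ with values in $[1/C,C]$. Then*
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c\cdot n^\epsilon\cdot\Big(R_n(m)+\frac1n\Big).$$

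**Remark 1.** Let $\mathcal F$ be any uniformly bounded class with $\mathcal O(m)\subseteq\mathcal F$ for all $m\in\mathcal F$. Then $R_n(m)$ is at most the minimax risk of linear estimates over $\mathcal F$. So one network attains, up to $n^\epsilon$, the linear minimax rate of all such classes at once. Examples are the interaction models, the classes of Definition 3 below, and the bounded coordinatewise monotone functions.

**Remark 2.** For Student's distribution, $2n^{\alpha+5}$ steps and a width of order $n^{6\alpha+36}$ suffice. These exponents do not depend on $d$, but they are far from practical. The estimate does not learn representations. Theorem 1 therefore yields the unrestricted minimax rate only for classes on which linear estimates attain it.

### 3.2 Rate of convergence for arbitrary designs

Let $\Delta_{j,h}f(x)=f(x+he_j)-f(x)$, where $e_j$ is the $j$-th unit vector.

**Definition 3.** A continuous function $f:\mathbb R^d\to\mathbb R$ has *mixed smoothness* $s>0$, with parameters $q\in\mathbb N$ and $C$, if
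$$\Big\|\Big(\prod_{j\in J}\Delta_{j,h_j}^q\Big)f\Big\|_\infty\le C\prod_{j\in J}h_j^s$$
for all $h_j\in(0,1]$ and all $J\subseteq\{1,\dots,d\}$, including $J=\emptyset$.

**Theorem 2.** *Let $\epsilon$ and $\mu$ be as in Theorem 1 and assume (6). If $m$ has mixed smoothness $s$ with parameters $q$ and $C$, then*
$$\mathbf E\|m_n-m\|_X^2\le c\cdot n^{-\frac{2s}{2s+1}+\epsilon}.$$
*In particular, for all $p>0$, $d^*\in\{1,\dots,d\}$ and $m\in\mathcal I(p,d^*,C)$,*
$$\mathbf E\|m_n-m\|_X^2\le c\cdot n^{-\frac{2p}{2p+d^*}+\epsilon}.$$

**Remark 3.** Both rates are optimal up to $\epsilon$, by the lower bound of Stone (1982) in dimensions $1$ and $d^*$. The first rate also covers bounded continuous functions with $\|\Delta^q_{j,h}f\|_\infty\le Ch^{p_j}$ for each $j$. They have mixed smoothness $s=(\sum_j1/p_j)^{-1}$, since $\min_{j\in J}h_j^{p_j}\le\prod_{j\in J}h_j^s$.

### 3.3 The effective dimension of an initialization

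For a given order $d^*$ of interaction, set
$$d_\mu=\limsup_{\tau\to\infty}\frac{d\cdot\psi^{-1}(\tau/d)}{\psi^{-1}(\tau/d^*)} .$$

**Theorem 3.** *Let $\mu$ have moderately heavy tails and let $p,\epsilon>0$.*

**a)** *We have $d^*\le d_\mu\le d$. If $d^*<d$, then $d_\mu=d^*$ holds if and only if $\mu$ has almost polynomial tails.*

**b)** *If (6) holds and $m\in\mathcal I(p,d^*,C)$, then*
$$\mathbf E\|m_n-m\|_X^2\le c\cdot n^{-\frac{2p}{2p+d_\mu}+\epsilon}.$$

**c)** *Let $X$ be uniform on $Q$, and let $Y-m(X)$ be standard normal and independent of $X$. Along some sequence $n\to\infty$ there are $m=m^{(n)}\in\mathcal I(p,d^*,C)$ with*
$$\mathbf P\Big\{\min_{t\in\mathcal T_n}\|m_{n,t}-m\|_X^2\ge n^{-\frac{2p}{2p+d_\mu}-\epsilon}\Big\}\to1 .$$
*If the limit superior defining $d_\mu$ is a limit, this holds along all $n$.*

**Remark 4.** For $\psi(u)=u^\gamma$ we get $d_\mu=d^{1-1/\gamma}(d^*)^{1/\gamma}$. With tails of log-normal type ($\gamma=2$), an additive model in $100$ variables is thus learned at the rate of a $10$-dimensional problem. Part c) applies to every rule for choosing $t$ from $\mathcal T_n$.

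**Remark 5.** For the uniform design, the orthogonal series estimate on sums of piecewise polynomials in $d^*$ variables is linear and has rate $n^{-2p/(2p+d^*)}$ on $\mathcal I(p,d^*,C)$. Hence, for $d\ge2$ and moderately heavy tails, the conclusion of Theorem 1 holds for all $\epsilon$ and $C$ if and only if the tails are almost polynomial.

**Theorem 4.** *Replace $\mu$ by a centered normal distribution whose variance may depend on $n$ in any way, and require only (4). Let $X$ be uniform on the unit ball, let the noise be as in Theorem 3 c), and let $p,\epsilon>0$. Then there are $(p,C)$-smooth functions $m=m^{(n)}$, bounded by $C$ and depending only on $x^{(1)}$, with*
$$\mathbf P\Big\{\min_{t\in\mathcal T_n}\|m_{n,t}-m\|_X^2\ge n^{-\frac{2p}{2p+d}-\epsilon}\Big\}\to1 .$$

## 4 Proofs

The $L_2$ error never exceeds $(\beta_n+C)^2$, so we may assume that $n$ is large. In particular $\beta_n\ge C+1$. By convexity, $\bar\psi(u)=\psi(u)/u$ is nondecreasing and $\psi$ is superadditive: $\psi(u)+\psi(v)\le\psi(u+v)$.

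### 4.1 Auxiliary results for the proof of Theorem 1

Let $h(x)=K^{-1/2}h^{(L)}(x)$ be computed with the initial weights, so that $\|h(x)\|\le1$. Let $Z$ be the matrix with rows $n^{-1/2}h(X_i)^T$, $i\le n$, and put $y_n^2=\frac1n\sum_{i\le n}Y_i^2$. With frozen inner weights, (3) becomes the following recursion for $\theta=\sqrt Ka$:
$$\theta_0=0,\qquad\theta_{t+1}=(I-Z^TZ)\theta_t+\frac1n\sum_{i=1}^nY_ih(X_i).$$
We write $\bar f_t(x)=\langle\theta_t,h(x)\rangle=\sum_{i\le n}\ell_{t,i}(x)Y_i$, where the $\ell_{t,i}$ do not depend on the responses.

The eigenvalues $\lambda$ of $Z^TZ$ lie in $[0,1]$, where $(1-(1-\lambda)^t)^2\le t\lambda$ and $\lambda(1-\lambda)^{2t}\le1/t$. The singular value decomposition therefore gives
$$\|\theta_t\|^2\le t\,y_n^2 .\tag{7}$$
It also shows that, for any $\theta\in\mathbb R^K$ and $\vartheta=(I-Z^TZ)^t\theta$,
$$\langle\theta,h(x)\rangle-\sum_{i=1}^n\ell_{t,i}(x)\langle\theta,h(X_i)\rangle=\langle\vartheta,h(x)\rangle,\qquad\|\vartheta\|\le\|\theta\|,\qquad\|\langle\vartheta,h\rangle\|_n^2\le\frac{\|\theta\|^2}t .\tag{8}$$

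The first lemma compares (3) with this recursion. The size of the input weights plays no role in it.

**Lemma 1.** *Assume (4) and (6), and let the first layer be initialized arbitrarily. With probability at least $1-c/n$ we have $y_n^2\le n$ and*
$$\max_{t\in\mathcal T_n}\sup_{x\in Q}|f_{\mathbf w^{(t)}}(x)-\bar f_t(x)|\le4L/n .$$

*Proof.* See Appendix A. ∎

Every neuron beyond the first layer is connected to all input neurons, including those with extreme weights. The next lemma shows that the last layer is nevertheless close to a small deterministic space.

For $j\in\mathbb Z^k$ let $[j]=\prod_i\max\{1,|j_i|\}$. Let $V_k(M)$ be spanned by the products of Chebyshev polynomials in $x^{(1)},\dots,x^{(k)}$ whose degrees $j$ satisfy $[j]\le M$. Induction on $k$ gives
$$\dim V_k(M)\le2^kM(1+\log M)^{k-1}.$$

**Lemma 2.** *Let $k\le d$ and $M\ge1$. There is a continuous $\tilde h:Q\to\mathbb R^K$, depending only on the initialization, whose components belong to $V_k(M)$ as functions of the first $k$ variables, with the following properties. Fix the other variables, and let $\delta$ be the supremum of $\|h-\tilde h\|$ over the first $k$ variables.*

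**a)** *For all $q\in\mathbb N$, with $c$ depending only on $d$ and $L$,*
$$\mathbf E\delta^2\le(cq)^{cq}\Big(\int(1+|w|)^{2q}\mu(dw)\Big)^kM^{-(2q-2)}.$$

**b)** *Let $\mu$ have moderately heavy tails and let $\eta\in(0,1]$. For large $n$, all $u\in[0,\log n]$ and $M=e^{ku}n^\eta$,*
$$\mathbf E\delta^2\le n^{-5}e^{-k\psi(u)}.$$

*Proof.* See Appendix B. ∎

Conversely, the frequencies present in the first layer remain available in the last one. For band-limited $f$, let $\Psi(f)$ be the maximum of $\sum_j\psi(\log(2+|\omega_j|))$ over its spectrum.

Fix a Schwartz function $\Phi$ on $\mathbb R$ whose Fourier transform $\hat\Phi$ is even and nonnegative, equals one on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$. Then $\Phi>0$ on $[-1,1]$. With $\xi$ standard normal and $(w,b)$ the initial weights of one input neuron, define
$$H_1(v)=\mathbf E\sigma'(\sqrt v\,\xi),\quad H_2(v)=\mathbf E\sigma(\sqrt v\,\xi)^2,\quad\bar v_1(x)=\mathbf E\sigma(\langle w,x\rangle+b)^2,\quad\bar v_{l+1}=H_2(\bar v_l),$$
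and
$$\kappa(x)=\prod_{j=1}^d\Phi(x^{(j)})\cdot\prod_{l=1}^{L-1}H_1(\bar v_l(x)).$$
The function $\kappa$ is continuous, positive on $Q$ and independent of $n$. The identity $\frac d{dv}\mathbf EG(\sqrt v\xi)=\frac12\mathbf EG''(\sqrt v\xi)$ shows that each derivative of $H_1$ and $H_2$ is bounded.

**Lemma 3.** *Let $f$ be band-limited with $\Psi(f)\le\psi(\log n)$, and let $\Theta^2=n^3e^{\Psi(f)}\|f\|_*^2$ be finite. There is a vector $\theta$, depending only on the initialization, such that for all $x\in Q$*
$$\mathbf E\|\theta\|^2\le c\,\Theta^2,\qquad\mathbf E|\langle\theta,h(x)\rangle-\kappa(x)f(x)|^2\le c\,\Theta^2\big(K^{-1}+e^{-2n}\big).$$

*Proof.* The *first step* treats the input layer. The spectrum of $f$ lies in $[-n,n]^d$. Put $f_1(x)=f(x)\prod_j\Phi(x^{(j)})$. This function is real and square integrable, so
$$f_1(x)=\int F(w)\cos(\langle w,x\rangle+\varphi(w))\,dw$$
with $F\ge0$ and $\|F\|_2\le c\|f\|_*$. Here $F$ is supported by the sum of the spectrum of $f$ and $Q$. By (2) we have $\prod_jg(w_j)\ge c\,e^{-\Psi(f)}$ on this set. The Cauchy–Schwarz inequality yields
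$$\|f_1\|_\infty\le\|F\|_1\le\Big(\int\frac{F(w)^2}{\prod_jg(w_j)}\,dw\Big)^{1/2}\le c\,\Theta .$$

Let $J(w)$ be the smallest interval that contains $[-3dn,3dn]$ and whose endpoints are zeros of $b\mapsto\cos(b-\varphi(w))$. The logistic density $\sigma'$ is even and satisfies $\int\sigma'(y)\cos y\,dy=\pi/\sinh\pi$. For $|z|\le d(n+1)$, integration by parts gives
$$\int_{J(w)}\sigma(z+b)\sin(b-\varphi(w))\,db=\int_{J(w)}\sigma'(z+b)\cos(b-\varphi(w))\,db=\frac\pi{\sinh\pi}\cos(z+\varphi(w))+r$$
with $|r|\le2e^{-n}$. Let $g_0$ be the Cauchy density and set
$$\rho(w,b)=\frac{\sinh\pi}\pi\cdot\frac{F(w)\sin(b-\varphi(w))\,1_{J(w)}(b)}{g_0(b)\prod_jg(w_j)} .$$
Since $\int_{J(w)}db/g_0(b)\le cn^3$, we obtain for $x\in Q$
$$\mathbf E\rho(w,b)^2\le c\,\Theta^2,\qquad|\mathbf E\{\rho(w,b)\sigma(\langle w,x\rangle+b)\}-f_1(x)|\le c\,\Theta e^{-n}.$$

The *second step* carries this representation through the layers. Let $\rho^{(1)}\in\mathbb R^K$ contain the values of $\rho$ at the $K$ input neurons, and put
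$$\rho^{(l)}=W^{(l)}\rho^{(l-1)},\qquad\theta=K^{-1/2}\rho^{(L)}.$$
Then $\mathbf E\|\rho^{(l)}\|^2/K=\mathbf E\rho(w,b)^2$ for all $l$, which proves the first bound. Fix $x\in Q$ and define
$$G_l=\frac1K\langle\rho^{(l)},h^{(l)}(x)\rangle,\qquad v_l=\frac1K\|h^{(l)}(x)\|^2,\qquad\bar G_l=f_1(x)\prod_{j<l}H_1(\bar v_j(x)).$$
The first step implies $\mathbf E|G_1-\bar G_1|^2\le c\,\Theta^2(K^{-1}+e^{-2n})$.

Condition on the first $l$ layers. The pairs $(\rho^{(l+1)}_i,(W^{(l+1)}h^{(l)}(x))_i)$ are then independent centered normal vectors with variances $\|\rho^{(l)}\|^2/K$ and $v_l$ and covariance $G_l$. Hence $v_{l+1}$ has conditional mean $H_2(v_l)$ and conditional variance at most $1/K$. By induction, $\mathbf E|v_l-\bar v_l(x)|^2\le c/K$.

By Gaussian integration by parts, $G_{l+1}$ has conditional mean $G_lH_1(v_l)$. Its conditional variance is at most $\|\rho^{(l)}\|^2/K^2$. Since $|\bar G_l|\le c\,\Theta$,
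$$\mathbf E|G_{l+1}-\bar G_{l+1}|^2\le c\,\Theta^2/K+c\,\mathbf E|G_l-\bar G_l|^2+c\,\Theta^2\,\mathbf E|v_l-\bar v_l(x)|^2 .$$
As $G_L=\langle\theta,h(x)\rangle$ and $\bar G_L=\kappa(x)f(x)$, induction completes the proof. ∎

We include the short proof of the following classical approximation result.

**Lemma 4.** *Let $N\ge1$.*

**a)** *If $f$ has mixed smoothness $s$, there is a band-limited $f_N$ with spectrum in $H(N)$ and $\|f-f_N\|_\infty\le cN^{-s}(1+\log N)^{d-1}$.*

**b)** *If $f\in\mathcal I(p,d^*,C)$, there is a band-limited $f_N$ with $\|f-f_N\|_\infty\le cN^{-p}$ whose spectrum consists of points of $[-N,N]^d$ with at most $d^*$ nonzero components.*

*Proof.* In one variable, let $S_i$ be the convolution with $2^i\Phi(2^i\cdot)$, and put $D_0=S_0$ and $D_i=S_i-S_{i-1}$. The function $(\hat\Phi(y)-\hat\Phi(2y))/(e^{\mathrm iy}-1)^q$ is smooth with compact support. So for $i\ge1$ the operator $D_i$ is $\Delta^q_{2^{-i}}$ followed by a convolution with a function of $L_1$ norm at most $c$.

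In a), the function $(D_{i_1}\otimes\dots\otimes D_{i_d})f$ is therefore bounded by $c\,2^{-s|i|}$, where $|i|=\sum_ji_j$. Its spectrum lies in $H(2^{d+|i|})$. These functions sum to $f$, and we keep those with $2^{d+|i|}\le N$.

In b), we have $\|\Delta_{j,h}^{\lceil p\rceil}m_I\|_\infty\le Ch^p$. Hence applying $S_i$ in one variable changes $m_I$ by at most $c\,2^{-ip}$. Apply $S_{\lfloor\log_2N\rfloor}$ to each $m_I$ in each of its variables. ∎

In the rest of this subsection, $\mu$ is either Student's distribution with $\alpha>4$ or has moderately heavy tails. Put $\eta_0=1/(2\alpha-3)$ in the first case, and let $\eta_0\in(0,1)$ be arbitrary in the second.

Then $\mu$ has a finite moment of some integer order $q_0>1/(2\eta_0)$. As the input weights are independent, $\bar v_1$, and hence $\kappa$, has continuous mixed derivatives of order up to $q_0$ in each variable. So $1/\kappa$, multiplied by a suitable smooth cutoff equal to one on $Q$, has mixed smoothness $q_0$. Lemma 4 a) provides $\zeta_n$ with
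$$\text{spectrum in }H(n^{\eta_0}),\qquad\|\zeta_n\|_\infty\le c,\qquad\sup_Q|\kappa\zeta_n-1|\le cn^{-1/2}.\tag{9}$$

We need two facts from Györfi et al. (2002) about a finite-dimensional linear space $V$ of functions. By their Theorems 9.4 and 9.5, for any probability measure and $0<z<\beta/2$, a subset of $T_\beta V$ that is $z$-separated in $L_2$ has at most
$$(c\beta/z)^{c(\dim V+1)}\tag{10}$$
elements. Together with their Theorem 11.2 this gives, as shown in the proof of their Theorem 11.3,
$$\mathbf E\sup_{f\in V}\big(\|T_{\beta_n}f-m\|_X-2\|T_{\beta_n}f-m\|_n\big)_+^2\le c\,(\log n)^3\,\frac{\dim V+1}n .\tag{11}$$

All our upper bounds derive from the next theorem.

**Theorem 5.** *Assume (6) and let $\eta\in(0,1]$. Let $f$ be band-limited with $\|f\|_*\le c$ and $\Psi(f)\le\tau\le\psi(\log n)$. Put $D=(n^5e^\tau)^{1/(\alpha-4)}$ for Student's distribution, and $D=\exp(d\,\psi^{-1}(\tau/d))$ for moderately heavy tails. Then*
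$$\mathbf E\|m_n-m\|_X^2\le c\,\Big(\|\kappa f-m\|_X^2+n^\eta\,\frac Dn\Big).$$

*Proof.* In the *first step* we choose the parameters. Let $t$ be the smallest power of two with $t\ge n^4e^\tau$. By (5), $t\in\mathcal T_n$.

Apply Lemma 2 with $k=d$. For Student's distribution use part a) with $M=D$ and $\alpha-2\le2q<\alpha$. Otherwise use part b) with $u=\psi^{-1}(\tau/d)$ and $\eta/4$ in place of $\eta$. In both cases $V=V_d(M)$ satisfies
$$\dim V\le cn^{\eta/2}D,\qquad t\,\mathbf E\delta^2\le c/n .$$
Since $K\ge t$ and $\tau\le n^{o(1)}$, Lemma 3 gives $\theta$ with
$$\mathbf E\|\theta\|^2/t\le c/n,\qquad\mathbf E\|\langle\theta,h\rangle-\kappa f\|_X^2\le c/n .$$

In the *second step* we bound the empirical error of $\bar f_t$. The matrix $S=I-(I-ZZ^T)^t$ maps $(Y_i)_{i\le n}$ to $(\bar f_t(X_i))_{i\le n}$. Given the design and the initialization, the expectation of $\|\bar f_t-m\|_n^2$ is at most
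$$\|(I-S)m\|_n^2+\frac Cn\operatorname{tr}S^2\le2\|\langle\theta,h\rangle-m\|_n^2+\frac{2\|\theta\|^2}t+\frac Cn\sum_i\min\{1,t\lambda_i\}.$$
Here we used (8), and $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $ZZ^T$.

Replacing $h$ by $\tilde h$ turns $Z$ into a matrix of rank at most $\dim V$ and changes it by at most $\delta$ in Frobenius norm. Therefore
$$\sum_{i>\dim V}\lambda_i\le\delta^2,\tag{12}$$
and $\sum_i\min\{1,t\lambda_i\}\le\dim V+t\delta^2$. We conclude that
$$\mathbf E\|\bar f_t-m\|_n^2\le c\big(\|\kappa f-m\|_X^2+\dim V/n\big).$$

In the *third step* we pass to the $L_2$ error. The function $\tilde f=\langle\theta_t,\tilde h\rangle$ lies in $V$. By (7) and the independence of $y_n$ and $\delta$,
$$\mathbf E\sup_Q|\tilde f-\bar f_t|^2\le t\cdot\mathbf EY^2\cdot\mathbf E\delta^2\le c/n .$$
Truncation does not increase the distance to $m$. Applying (11) to $\tilde f$, and then Lemma 1, we get
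$$\mathbf E\|m_{n,t}-m\|_X^2\le c\big(\|\kappa f-m\|_X^2+(\log n)^3\dim V/n\big).$$

The *fourth step* deals with $\hat t$. Condition on the initialization and on the first half of the sample. For $s\in\mathcal T_n$ put $e_s=\|m_{n,s}-m\|_X^2$ and
$$\hat e_s=\frac1n\sum_{i=n+1}^{2n}\big(|m_{n,s}(X_i)-Y_i|^2-|m(X_i)-Y_i|^2\big).$$
By (6), $\hat e_s$ has mean $e_s$ and variance at most $c\beta_n^2e_s/n$. Since $(|z|-v)_+\le z^2/(4v)$ for $v>0$, the sum
$$U=\sum_{s\in\mathcal T_n}(|\hat e_s-e_s|-e_s/2)_+$$
has expectation at most $c\beta_n^2|\mathcal T_n|/n$. Finally,
$$e_{\hat t}\le2\hat e_{\hat t}+2U\le2\hat e_t+2U\le3e_t+4U,$$
and the assertion follows from (4). ∎

**Lemma 5.** *Let $\epsilon$ and $\mu$ be as in Theorem 1 and assume (6). Let $N\ge1$, and let $f$ be band-limited with spectrum in $H(N)$ and $\|f\|_*\le c$. Then*
$$\mathbf E\|m_n-m\|_X^2\le c\big(\|f-m\|_X^2+n^\epsilon N/n\big).$$

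*Proof.* For almost polynomial tails choose $\eta_0<\epsilon/3$. Put $N'=2^dNn^{\eta_0}$. If $N'>n$, the bound is trivial because $\eta_0<\epsilon$. So let $N'\le n$.

Spectra add under multiplication, and $2+|\omega_j+\omega_j'|\le2(1+|\omega_j|)(1+|\omega_j'|)$. By superadditivity, $\Psi(f\zeta_n)\le\tau:=\psi(\log N')$. By (9),
$$\|\kappa f\zeta_n-m\|_X^2\le c\big(\|f-m\|_X^2+1/n\big).$$
We apply Theorem 5 to $f\zeta_n$ with a small $\eta$, and it remains to bound $D$.

For Student's distribution,
$$D=N'(nN')^{5/(\alpha-4)}\le2^dN\,n^{\eta_0+10/(\alpha-4)},$$
and the exponent is smaller than $11/(\alpha-4)\le\epsilon$.

For almost polynomial tails let $v=\log N'$ and $u=\psi^{-1}(\tau/d)$. Then $u\ge v/d$, and
$$\frac{du}v=\frac{\bar\psi(v)}{\bar\psi(u)}\le\frac{\bar\psi(v)}{\bar\psi(v/d)}\to1\qquad(v\to\infty).$$
Since $\eta_0\log n\le v\le\log n$, we get $D=e^{du}\le N'n^{\epsilon/3}$ for large $n$. ∎

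The last lemma does not involve networks. It shows that a hyperbolic cross succeeds whenever some linear estimate does.

**Lemma 6.** *Let $\|m\|_\infty\le C$, let $X$ have a density $p_X$ on $Q$ with values in $[1/C,C]$, and put $R=R_n(m)+1/n$. There are $1\le N\le cnR$ and a band-limited $f$ with spectrum in $H(N)$ such that $\|f-m\|_*^2\le cR$.*

*Proof.* In the *first step* we extract an integral operator. Choose a linear estimate whose risk is at most $R$ on $\mathcal O(m)$. Its risk at $f$ equals
$$\mathbf E\Big\|\sum_i\ell_if(X_i)-f\Big\|_X^2+\mathbf E\sum_i\|\ell_i\|_X^2 .$$
Define $G(x,z)=p_X(z)\sum_i\mathbf E\{\ell_i(x)|X_i=z\}$ on $Q\times Q$, and $G=0$ elsewhere. Write $Gf(x)=\int G(x,z)f(z)\,dz$, which equals $\mathbf E\sum_i\ell_i(x)f(X_i)$. The inequalities of Cauchy–Schwarz and Jensen give
$$\iint G^2\le2C^2nR,\qquad\int_Q|Gf-f|^2\le CR\quad(f\in\mathcal O(m)).\tag{13}$$

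In the *second step* we average over shifts. The function
$$\Gamma(v)=2^{-d}\int_QG(x,x+v)\,dx$$
vanishes outside $[-2,2]^d$ and satisfies $\|\Gamma\|_2^2\le cnR$. If $f\in\mathcal O(m)$, then $f_b=f(\cdot+b)\in\mathcal O(m)$ as well, and
$$\int\Gamma(v)f(y+v)\,dv-f(y)=2^{-d}\int_Q(Gf_{y-x}-f_{y-x})(x)\,dx .$$
Square this, use Jensen's inequality, integrate over $y\in Q$ and substitute $b=y-x$. By (13),
$$\int_Q\Big|\int\Gamma(v)f(y+v)\,dv-f(y)\Big|^2dy\le2^{-d}\int_{[-2,2]^d}\int_Q|Gf_b-f_b|^2\,dx\,db\le cR .\tag{14}$$

In the *third step* we average over scales. Put
$$r_A(y)=m(y)-\int\Gamma(v)m(y+Av)\,dv .$$
For $f(x)=m(Ax+b)$, inequality (14) reads $\int_Q|r_A(Ay+b)|^2dy\le cR$. So the integral of $r_A^2$ over each cube $b+[-\frac12,\frac12]^d$ is at most $cR$. Summation over $b\in\mathbb Z^d$ gives $\|r_A\|_*^2\le cR$.

Now let the diagonal of $A$ be uniform on $[1/2,1]^d$, and set
$$\Lambda(\omega)=\mathbf E_A\check\Gamma(A\omega),\qquad\check\Gamma(\xi)=\int\Gamma(v)e^{\mathrm i\langle\xi,v\rangle}dv .$$
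Write $\mathcal M_\lambda$ for the Fourier multiplier with symbol $\lambda$. Then $\mathbf E_Ar_A=\mathcal M_{1-\Lambda}m$, and hence
$$\|\mathcal M_{1-\Lambda}m\|_*^2\le cR .\tag{15}$$

In the *fourth step* we show, for all multi-indices with $|\nu|\le d$,
$$|\partial^\nu\Lambda(\omega)|^2\le\frac{cnR}{\prod_j(1+|\omega_j|)} .\tag{16}$$
Let $J=\{j:|\omega_j|>1\}$. By Jensen's inequality and the substitution $\xi_j=A_{jj}\omega_j$ for $j\in J$,
$$|\partial^\nu\Lambda(\omega)|^2\le\mathbf E_A|(\partial^\nu\check\Gamma)(A\omega)|^2\le\prod_{j\in J}\frac2{|\omega_j|}\cdot\sup_{(\xi_j)_{j\notin J}}\int|\partial^\nu\check\Gamma(\xi)|^2\,d\xi_J .$$
The function $\partial^\nu\check\Gamma$ is the transform of $(\mathrm iv)^\nu\Gamma(v)$, which is supported in $[-2,2]^d$. Use Plancherel's theorem in the variables belonging to $J$ and the Cauchy–Schwarz inequality in the others. This bounds the last integral by $c\|\Gamma\|_2^2$ and proves (16).

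In the *fifth step* we invert $1-\Lambda$ outside a hyperbolic cross. Put $\Pi(\omega)=\prod_j(1+\omega_j^2)^{1/2}$. This function is comparable to $\prod_j(1+|\omega_j|)$ and satisfies $|\partial^\nu\Pi|\le c\,\Pi$. By (16) there is $M\in[1,cnR]$ such that $|\partial^\nu\Lambda|\le1/2$ on $\{\Pi\ge M\}$ for all $|\nu|\le d$.

Fix a smooth real function $\chi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$, and define
$$\lambda=\frac{\chi(\Pi/M)}{1-\Lambda},$$
with $\lambda=0$ where the numerator vanishes. All derivatives of $\lambda$ are bounded, and those of order at most $d$ are bounded by a constant depending only on $d$.

Multiplication by $\lambda$ thus has norm at most $c$ on the Sobolev space of order $d$, and by duality on that of order $-d$. Up to a constant, $\|\cdot\|_*$ is the Sobolev norm of order $-d$ of the Fourier transform. So $\mathcal M_\lambda$ has norm at most $c$ with respect to $\|\cdot\|_*$.

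The function $f=m-\mathcal M_{\chi(\Pi/M)}m$ is real, and its spectrum lies in $\{\Pi\le3M\}\subseteq H(cM)$. Since $m-f=\mathcal M_\lambda\mathcal M_{1-\Lambda}m$, the assertion follows from (15). ∎

### 4.2 Proof of Theorem 1

Take $R$, $N$ and $f$ from Lemma 6. The zero estimate shows that $R\le C^2+1$, so $\|f\|_*\le c$. The density of $X$ is bounded, and therefore $\|f-m\|_X^2\le c\|f-m\|_*^2\le cR$. Lemma 5 gives
$$\mathbf E\|m_n-m\|_X^2\le c\,(R+n^\epsilon N/n)\le c\,n^\epsilon R .\qquad∎$$

### 4.3 Proof of Theorem 2

Apply Lemma 4 a) with $N=n^{1/(2s+1)}$. The approximation is bounded by a constant, and its squared error is at most $c(\log n)^{2d-2}N/n$. Lemma 5 gives the first assertion.

For $m\in\mathcal I(p,d^*,C)$ take $q=\lceil p\rceil$. The mixed difference of $m_I$ vanishes unless $J\subseteq I$. For $\emptyset\ne J\subseteq I$ it is at most
$$c\min_{j\in J}h_j^p\le c\prod_{j\in J}h_j^{p/d^*}.$$
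So $m$ has mixed smoothness $p/d^*$, and the second assertion follows. ∎

### 4.4 Proof of Theorem 3

For $\tau>0$ we write $u=\psi^{-1}(\tau/d^*)$ and $u'=\psi^{-1}(\tau/d)\le u$. We put $N=n^{1/(2p+d_\mu)}$, so that $N^{d_\mu}/n=N^{-2p}$. The number $\eta>0$ is fixed and sufficiently small.

**a)** From $d\,\psi(u')=d^*\psi(u)$ we get
$$\frac{du'}u=d^*\,\frac{\bar\psi(u)}{\bar\psi(u')}\in[d^*,d].$$
For almost polynomial tails, $1\le\bar\psi(u)/\bar\psi(u')\le\bar\psi(u)/\bar\psi(u/d)\to1$, so $d_\mu=d^*$.

Conversely, let $d_\mu=d^*<d$. Then $\bar\psi(u)/\bar\psi(u')\to1$ and $u'/u\to d^*/d$. By monotonicity, $\bar\psi(u)/\bar\psi(bu)\to1$ for each $b\in(d^*/d,1)$. Iterating this yields $\bar\psi(2u)/\bar\psi(u)\to1$.

**b)** Let $f_N$ approximate $m$ as in Lemma 4 b), and put $f=f_N\zeta_n$ with $\eta_0=\eta$. Then $\|f\|_\infty\le c$ and $\|\kappa f-m\|_X^2\le cN^{-2p}$.

A point in the spectrum of $f$ has $d^*$ components bounded by $2N$, while the others are bounded by $n^\eta$. By superadditivity,
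$$\Psi(f)\le\tau:=d^*\psi(u),\qquad\text{where }u=\log(4N)+d\log(3n^\eta).$$
Since $d^*<2p+d_\mu$, we have $\tau\le\psi(d^*u)\le\psi(\log n)$ for large $n$. Moreover,
$$D=e^{du'}\le e^{(d_\mu+\eta)u}\le cN^{d_\mu}n^{c'\eta},$$
where $c'$ depends only on $d$. Theorem 5 gives the assertion.

**c)** Choose $\tau\to\infty$ along a sequence with $du'/u\to d_\mu$, and let $n=\lceil e^{(2p+d_\mu)u}\rceil$. If the limit exists, take instead $\tau=d^*\psi(\log N)$ for every $n$. In both cases
$$e^u\le N,\qquad e^{du'}=N^{d_\mu}n^{o(1)},\qquad\tau\le\psi(\log n).$$
We show that the bias is too large for $t\le e^\tau$ and the variance is too large for $t>e^\tau$.

In the *first step* we choose $m$. Let $V^*=V_{d^*}(e^{d^*u}n^\eta)$ and $M=\lceil Nn^{2\eta}\rceil$. Divide $[-1,1]^{d^*}$ into $M^{d^*}$ equal cubes. Place in each a rescaled copy of a fixed smooth bump, with height a small multiple of $M^{-p}$. Every sum of some of these bumps is $(p,C)$-smooth and bounded by $C$.

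By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), there are at least $2^{M^{d^*}/8}$ such sums, any two of which differ on at least one eighth of the cubes. Their mutual $L_2$ distances are at least $4c_0M^{-p}$ for some $c_0>0$.

Since $(\dim V^*+1)\log n=o(M^{d^*})$, bound (10) shows that they cannot all lie within distance $c_0M^{-p}$ of $T_{\beta_n}V^*$. Let $m$ be one that does not, regarded as a function of the first $d^*$ variables.

The *second step* treats $t\le e^\tau$. Take $\tilde h$ from Lemma 2 b) with $k=d^*$. By Markov's inequality, with probability tending to one,
$$\int\|h-\tilde h\|^2\,d\mathbf P_X\le n^{-3}e^{-\tau}$$
and the event of Lemma 1 occurs. Then (7) gives $\|\bar f_t-\langle\theta_t,\tilde h\rangle\|_X\le1/n$ for all $t\le e^\tau$.

For each value of the last $d-d^*$ variables, $\langle\theta_t,\tilde h\rangle$ belongs to $V^*$. By Fubini's theorem and the choice of $m$,
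$$\|m_{n,t}-m\|_X\ge c_0M^{-p}-\frac{4L+1}n\ge cN^{-p}n^{-2p\eta}\qquad(t\in\mathcal T_n,\ t\le e^\tau).\tag{17}$$

In the *third step* we show that, for $t>e^\tau$, functions with small outer weights are reproduced at a new point. Write $X_0=X$, $h_i=h(X_i)$ and
$$B=\sum_{i=0}^nh_ih_i^T+e^{-\tau}I .$$
Apply Lemma 2 b) with $k=d$ and $u'$. The resulting space $V$ has dimension at most $N^{d_\mu}n^{2\eta}=o(n)$, and $\mathbf E\delta^2\le n^{-5}e^{-\tau}$. If $\lambda_j$ are the eigenvalues of $\sum_{i=0}^nh_ih_i^T$, the argument leading to (12) gives
$$\sum_{i=0}^nh_i^TB^{-1}h_i=\sum_j\frac{\lambda_j}{\lambda_j+e^{-\tau}}\le\dim V+(n+1)e^\tau\delta^2 .$$
By exchangeability, $\mathbf E\,h_0^TB^{-1}h_0\to0$. So $h_0^TB^{-1}h_0\le1/2$ with probability tending to one.

On this event the Cauchy–Schwarz inequality gives $\langle\vartheta,h_0\rangle^2\le\frac12\vartheta^TB\vartheta$ for all $\vartheta$, that is,
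$$\langle\vartheta,h_0\rangle^2\le n\|\langle\vartheta,h\rangle\|_n^2+e^{-\tau}\|\vartheta\|^2 .$$
With (8) we obtain, simultaneously for all $\theta\in\mathbb R^K$ and all $t>e^\tau$,
$$\Big|\langle\theta,h(X)\rangle-\sum_{i=1}^n\ell_{t,i}(X)\langle\theta,h(X_i)\rangle\Big|^2\le(n+1)e^{-\tau}\|\theta\|^2 .\tag{18}$$

In the *fourth step* we bound the variance from below. Put $M'=e^{u'}n^{-\eta}$, so that $1\le(M')^d\le n$. Given $X=x$, consider
$$f(z)=\prod_{j=1}^d\Phi\big(M'(z^{(j)}-x^{(j)})\big).$$
By superadditivity and $\bar\psi\to\infty$,
$$\Psi(f)\le d\,\psi(\log(3M'))\le\tau-d\,\psi(\log(n^\eta/3))\le\tau-6\log n .$$
As $K\ge e^\tau$, Lemma 3 yields $\theta$ with
$$\mathbf E\|\theta\|^2\le cn^{-3}e^\tau,\qquad\mathbf E|\langle\theta,h(z)\rangle-\kappa(z)f(z)|^2\le cn^{-3}\quad(z\in Q).$$
Furthermore, $\kappa(x)f(x)\ge3c_1$ for a constant $c_1>0$, and $\mathbf Ef(X_1)^2\le c(M')^{-d}$. By Markov's inequality, with probability tending to one uniformly in $x$,
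$$(n+1)e^{-\tau}\|\theta\|^2\le c_1^2,\qquad\langle\theta,h(x)\rangle\ge2c_1,\qquad\sum_{i=1}^n\langle\theta,h(X_i)\rangle^2\le\frac{n^{1+\eta}}{(M')^d}.$$
Combine this with (18) and the Cauchy–Schwarz inequality. With probability tending to one we have, for all $t>e^\tau$,
$$\sum_{i=1}^n\ell_{t,i}(X)^2\ge c_1^2(M')^dn^{-1-\eta}\ge v_n:=N^{-2p}n^{-(d+2)\eta}.\tag{19}$$

The *fifth step* concludes. Given $X$, the design and the initialization, $\bar f_t(X)$ is normal with variance $\sum_i\ell_{t,i}(X)^2$. Put $z_n=n^{-\eta}\sqrt{v_n}$. If (19) holds, the conditional probability of $|\bar f_t(X)-m(X)|\le2z_n$ is at most $2n^{-\eta}$.

We have $4L/n\le z_n\le1\le\beta_n-C$. A union bound, (4) and Lemma 1 therefore give
$$\mathbf P\big\{|m_{n,t}(X)-m(X)|\ge z_n\text{ for all }t\in\mathcal T_n\text{ with }t>e^\tau\big\}\to1 .$$
Hence, with probability tending to one, this event has conditional probability at least $1/2$ given the data and the initialization. In that case $\|m_{n,t}-m\|_X^2\ge z_n^2/2$ for all these $t$. Together with (17), this proves c) for sufficiently small $\eta$. ∎

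### 4.5 Proof of Theorem 4

For small $\eta>0$ and a small constant $c_0>0$ put
$$N=n^{\frac1{2p+d}+\eta},\qquad a_n=c_0(N\log n)^{-p},\qquad z_n=a_nn^{-\eta}.$$
We first let the regression function be random:
$$m(x)=a_n\cos(\langle\omega,x\rangle+\varphi),$$
where $\omega\sim N(0,N^2I)$ and $\varphi$ is uniform on $[0,2\pi]$, independently of each other and of everything else.

The ratio $n/N^d$ is a positive power of $n$. Chernoff's bound, applied conditionally on each $X_i$, shows that with probability tending to one
$$\max_{i\le n}\sum_{j=1}^ne^{-N^2\|X_i-X_j\|^2/2}\le\frac{cn}{N^d}.$$
Condition on such a design, on $X$ and on the initialization, and fix $t$. Put
$$v=\sum_j\ell_{t,j}(X)^2,\qquad S=\sum_j\ell_{t,j}(X)e^{\mathrm i\langle\omega,X_j\rangle}.$$
Then, with an independent standard normal $\xi$,
$$\bar f_t(X)-m(X)=a_n\operatorname{Re}\big(e^{\mathrm i\varphi}(S-e^{\mathrm i\langle\omega,X\rangle})\big)+\sqrt v\,\xi .$$

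If $v\ge a_n^2$, this lies in $[-2z_n,2z_n]$ with probability at most $2n^{-\eta}$. If $v<a_n^2$, then
$$\mathbf E_\omega|S|^2=\sum_{i,j}\ell_{t,i}(X)\ell_{t,j}(X)e^{-N^2\|X_i-X_j\|^2/2}\le\frac{c\,vn}{N^d}\le cn^{-\eta}.$$
So $|S|\le1/2$ except with probability $cn^{-\eta}$. In that case the first summand is a cosine with uniform phase and amplitude at least $a_n/2$. It falls into a given interval of length $4z_n$ with probability at most $c\sqrt{z_n/a_n}=cn^{-\eta/2}$.

A union bound now gives
$$\mathbf P\Big\{\min_{t\in\mathcal T_n}|\bar f_t(X)-m(X)|\le2z_n\Big\}\to0 .$$
Since $\mathbf P\{\|\omega\|\le N\log n\}\to1$, the same holds for some deterministic $\varphi_n$ and $\omega_n$ with $\|\omega_n\|\le N\log n$.

The distributions of $X$ and of the rows of $W^{(1)}$ are rotation invariant. We may therefore replace $\omega_n$ by $\|\omega_n\|e_1$. The resulting $m$ depends only on $x^{(1)}$, and for small $c_0$ it is $(p,C)$-smooth and bounded by $C$. As in the fifth step of the previous proof, $\min_t\|m_{n,t}-m\|_X^2\ge z_n^2/2$ with probability tending to one. For small $\eta$ this is the assertion. ∎

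## A Proof of Lemma 1

A $K\times K$ matrix with independent $N(0,1/K)$ entries has norm at most $3$, except with probability $2e^{-K/2}$ (Vershynin (2012), Corollary 5.35). By Markov's inequality, $\mathbf P\{y_n^2>n\}\le c/n$. We may thus assume that $y_n^2\le n$ and that initially $\|W^{(l)}\|\le3$ for all $l\ge2$.

Put $t_n=\max\mathcal T_n$ and $B=nt_n$. For large $n$ we have $(t_n+1)y_n\le B$ and $K\ge\max\{d,B^6\}$.

Let $\hat\theta_s$ and $\hat h_s$ be the values of $\sqrt Ka$ and $K^{-1/2}h^{(L)}$ after $s\le t_n$ steps of (3). Then
$$\hat\theta_{s+1}=(I-\Sigma_s)\hat\theta_s+\frac1n\sum_{i=1}^nY_i\hat h_s(X_i),\qquad\Sigma_s=\frac1n\sum_{i=1}^n\hat h_s(X_i)\hat h_s(X_i)^T .$$
Since $\|\hat h_s\|\le1$, we have $\|I-\Sigma_s\|\le1$. Hence $\|\hat\theta_s\|\le sy_n\le B$ and $F_n(\mathbf w^{(s)})\le B^2$.

Suppose that $\|W^{(l)}\|\le4$ for all $l\ge2$ at step $s$. As $|\sigma'|\le1/4$, the chain rule shows that the gradient of $f_{\mathbf w}(x)$ with respect to $b^{(l)}$ has norm at most $\|a\|\le B/\sqrt K$, for every $l\ge1$. The gradient with respect to $(W^{(l)},b^{(l)})$ is larger by the factor
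$$(\|h^{(l-1)}(x)\|^2+1)^{1/2}\le2\sqrt K .$$
So one step changes $(W^{(l)},b^{(l)})$ by at most $2B^2/K$ in Frobenius norm. By induction, the total change up to step $t_n$ is at most $2B^3/K\le1$, and the bound $\|W^{(l)}\|\le4$ persists.

Let $\delta_l$ be the norm of the change of $h^{(l)}(x)$ between steps $0$ and $s$. Then $\delta_0=0$, so the norm of $W^{(1)}$ does not enter, and
$$\delta_l\le\frac14\Big(3\delta_{l-1}+\frac{2B^3}K\cdot2\sqrt K\Big).$$
Consequently $\sup_Q\|\hat h_s-h\|\le\Delta:=LB^3/K$ and $\|\Sigma_s-Z^TZ\|\le2\Delta$.

Subtracting the two recursions gives
$$\|\hat\theta_{s+1}-\theta_{s+1}\|\le\|\hat\theta_s-\theta_s\|+3\Delta B .$$
Therefore
$$|f_{\mathbf w^{(s)}}(x)-\bar f_s(x)|\le\Delta B+3\Delta B^2\le\frac{4LB^5}K\le\frac{4L}n .\qquad∎$$

## B Proof of Lemma 2

Substitute $x^{(j)}=\cos y_j$ for $j\le k$. Then $h$ is smooth, $2\pi$-periodic and even in each $y_j$. Denote its Fourier coefficients by $\hat h(j)$, $j\in\mathbb Z^k$, and let $\tilde h$ be the partial sum over $[j]\le M$. Its components lie in $V_k(M)$.

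**a)** Since $\sum_j[j]^{-2}<\infty$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\delta^2\le cM^{-(2q-2)}\sum_j[j]^{2q}\|\hat h(j)\|^2\le cM^{-(2q-2)}\sum_{J\subseteq\{1,\dots,k\}}\int_{[0,2\pi]^k}\Big\|\Big(\prod_{j\in J}\partial_{y_j}^q\Big)h\Big\|^2dy .\tag{20}$$
The integrand for $J=\emptyset$ is at most one. It remains to bound the second moments of the derivatives.

Put $r=kq$ and $S=\{1,\dots,k\}\times\{1,\dots,q\}$. For nonempty $B\subseteq S$ define
$$\partial_B=\prod_{(j,e)\in B}\partial_{y_j},\qquad U_B^2=\frac1K\sum_{i=1}^K\prod_{(j,e)\in B}(1+|W^{(1)}_{ij}|)^2,\qquad U_B^*=\max_{\mathcal P}\prod_{B'\in\mathcal P}U_{B'},$$
where $\mathcal P$ runs through the partitions of $B$. There are at most $r^{|B|}$ of them.

We have $|\sigma|\le1$ on the strip $|\operatorname{Im}z|\le1$, so Cauchy's estimate gives $|\sigma^{(i)}|\le i!$ on $\mathbb R$. By Faà di Bruno's formula,
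$$|\partial_B\sigma(z)|\le r^{|B|}\sum_{\mathcal P}\prod_{B'\in\mathcal P}|\partial_{B'}z|\tag{21}$$
for any smooth real function $z$ of $y$.

Fix $y$, put $G_B^{(l)}=K^{-1/2}\|\partial_Bh^{(l)}\|$, and let $\|\cdot\|_\nu$ be the $L_\nu$ norm conditional on the first layer. We claim that
$$\|G_B^{(l)}\|_\nu\le(\nu r)^{\gamma_l|B|}\,U_B^*\qquad\text{for all }\nu\ge2\text{ and all }B,\tag{22}$$
where $\gamma_1=2$ and $\gamma_{l+1}=2\gamma_l+3$.

The argument $z_i$ of the $i$-th input neuron satisfies $|\partial_{B'}z_i|\le\prod_{(j,e)\in B'}(1+|W^{(1)}_{ij}|)$. So (21) gives $G_B^{(1)}\le r^{2|B|}U_B$, which proves (22) for $l=1$.

Now let $z_i$ be the argument of a neuron in layer $l+1$. Given the first $l$ layers, $\partial_{B'}z_i$ is centered normal with standard deviation $G_{B'}^{(l)}$. By the induction hypothesis,
$$\|\partial_{B'}z_i\|_{\nu r}\le\sqrt{\nu r}\,(\nu r^2)^{\gamma_l|B'|}\,U_{B'}^* .$$
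A partition has at most $r$ blocks, and $\prod_{B'\in\mathcal P}U^*_{B'}\le U_B^*$. Hence (21) and Hölder's inequality yield
$$\|\partial_B\sigma(z_i)\|_\nu\le(\nu r)^{(2\gamma_l+3)|B|}\,U_B^* .$$
Minkowski's inequality in $L_{\nu/2}$ transfers this bound to $G_B^{(l+1)}$, and (22) follows.

Finally we integrate over the first layer. Let $\mu_q=\int(1+|w|)^{2q}\mu(dw)\ge1$. Multiplied out, $\prod_{B'\in\mathcal P}U_{B'}^2$ is an average of products. For each column $j$, such a product contains at most $q$ factors $(1+|W^{(1)}_{ij}|)^2$.

By Hölder's inequality, the product of the factors from one column has expectation at most $\mu_q$. Different columns are independent. Thus $\mathbf E(U_B^*)^2\le r^r\mu_q^k$, and (22) with $\nu=2$ gives
$$\mathbf E\|\partial_Bh\|^2\le(cq)^{cq}\mu_q^k .$$
Inserting this in (20) proves a).

**b)** Put $u_1=u+\frac\eta{2k}\log n\le2\log n$, so that $M=e^{ku_1}n^{\eta/2}$. Let $s$ be the right derivative of $\psi$ at $u_1$. Convexity gives
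$$\psi(u_1)/u_1\le s\le\psi(u_1+1).$$
Hence $s\to\infty$ and $s=n^{o(1)}$, uniformly in $u$. Choose $q\in\mathbb N$ with $s-4<2q\le s-2$.

Using (2), the substitution $v=\log(1+|w|)$ and $\psi(v)\ge\psi(u_1)+s(v-u_1)$, we get
$$\mu_q\le c\int_0^\infty e^{(2q+1)v-\psi(v)}\,dv\le c\,e^{su_1-\psi(u_1)}\int_0^\infty e^{-v}\,dv\le c\,e^{(2q+4)u_1-\psi(u_1)},$$
with $c$ independent of $q$. Part a) now yields
$$\mathbf E\delta^2\le(cq)^{cq}\,e^{6ku_1}\,n^{-\eta(q-1)}\,e^{-k\psi(u_1)} .$$
For large $n$ we have $(cq)^{cq}\le n^{\eta q/2}$, because $q=n^{o(1)}$. Also $e^{6ku_1}\le n^{12d}$ and $\psi(u_1)\ge\psi(u)$. Since $q\to\infty$, the right-hand side is eventually at most $n^{-5}e^{-k\psi(u)}$. ∎
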